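# The Reach of Regularized Retraining When the Shift Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a regularizer chosen without knowledge of the performative shift can repair retraining under the squared loss. With population data, it cannot guarantee any approximation of the optimal performative risk. Finite batches do better. For scalar Gaussian covariance shifts, an explicit penalty comes within a factor of 2, and no order-preserving regularizer improves this constant. In dimension two or more, we construct a single strongly convex regularizer with which retraining reaches the performative optimum for every regular shift with convex risk, even with one sample per round. Its gradient can have any modulus of continuity weaker than Lipschitz. We prove that it cannot be Lipschitz.

## 1. Introduction

A deployed model changes the data on which it is judged. Perdomo et al. (2020) describe this by a map $\mathcal D$ from models to distributions, and score a model by its *Performative Risk*. We work with the squared loss on $\Theta=[0,1]^d$:

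$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\tfrac12\|\theta-z\|^2,\qquad \mathrm{PR}^*=\min_{\Theta}\mathrm{PR}.$$

The minimizers form the set $\Theta_{\rm PO}$ of *Performatively Optimal* models. The fixed points $\Theta_{\rm PS}$ of retraining can lie elsewhere. Kabra and Patel (2024) show that a linear shift of the standard deviation already separates the two sets. As a remedy they propose *Regularized Repeated Empirical Risk Minimization* (Reg-R-ERM):

$$\theta_t=\arg\min_{\theta\in\Theta}\ \tfrac12\|\theta-\bar z_t\|^2+\lambda_tR(\theta,\theta_{t-1}).\tag{1}$$

Here $\bar z_t$ is the mean of $N_t$ fresh samples from $\mathcal D(\theta_{t-1})$, $\lambda_t\ge0$, and $R$ is strongly convex in its first argument, uniformly in the second. The population version, Reg-R-RM, uses the exact mean.

Kabra and Patel repair their scalar example with a ridge weight computed from the parameters of the shift. They ask whether regularization can repair every problem on which retraining converges,¹ and whether knowledge of the parameters can be avoided. If $R$ may depend on the problem, one can simply center it at an optimum and let $\lambda_t$ grow. We therefore take the two questions together. We call a scheme **oblivious** if $R$, $\theta_0$ and the deterministic sequences $(\lambda_t)$ and $(N_t)$ are fixed before $\mathcal D$ is chosen.

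An oblivious scheme tunes nothing and retains only its last model. We show that it can nevertheless reach $\Theta_{\rm PO}$, and we determine exactly how smooth its regularizer can be. Throughout, $\nabla R$ denotes the gradient in the first argument, and $u_\pm=\max(\pm u,0)$.

¹ The question is printed with target $\Theta_{\rm PS}$. It concerns problems on which retraining already reaches a fixed point, so we read the target as $\Theta_{\rm PO}$.

## 2. Sampling Noise Brings Retraining Within a Factor of Two

We begin with the scalar example of Kabra and Patel, with Gaussian noise.

**Definition 2.1 (Scalar shifts).** $\mathcal G$ is the class of maps $\mathcal D(\theta)=\mathcal N(\mu_0+\mu\theta,(\sigma_0+\sigma\theta)^2)$ on $[0,1]$ with $\mu<1$, $\sigma_0>0$ and $\sigma\ge0$.

Put $\rho=\sigma/(1-\mu)$. Kabra and Patel show that unconstrained retraining loses a factor $1+\rho^2$ in risk, which is unbounded. Population retraining sees only the mean of the data, so an oblivious regularizer cannot bound this loss.

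**Theorem 2.2 (Population retraining).** *For every oblivious Reg-R-RM scheme and every $C<\infty$, some shift in $\mathcal G$ has $\limsup_t\mathrm{PR}(\theta_t)>C\cdot\mathrm{PR}^*$.*

A finite batch carries more information, because the fluctuations of its mean reflect the variance. An asymmetric penalty turns these fluctuations into a drift.

**Theorem 2.3 (Asymmetric penalty).** *Fix $N_t=N$. With $Z\sim\mathcal N(0,1)$, let*

$$\kappa_N=\frac{\mathbb E(\sqrt N+Z)_+}{\mathbb E(\sqrt N+Z)_-},\qquad R(\theta,x)=\frac{\kappa_N}{2}(\theta-x)_+^2+\frac12(\theta-x)_-^2,\qquad\lambda_t=t.$$

*For every shift in $\mathcal G$ and every $\theta_0$, Reg-R-ERM converges almost surely to a point $\hat\theta$ with*

$$\mathrm{PR}(\hat\theta)\le\frac{2(1+\rho^2)}{(1+\rho)^2}\,\mathrm{PR}^*\le2\,\mathrm{PR}^*.$$

With one sample per round, this penalizes upward moves about 13 times as heavily as downward moves. The constant 2 is optimal in a broad class.

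**Definition 2.4 (Order-preserving regularizers).** A scalar regularizer is *order-preserving* if $\nabla R$ is continuous and, for some $\gamma>0$, the map $x\mapsto\nabla R(\theta,x)+\gamma x$ is nonincreasing for every $\theta$.

The class contains all continuously differentiable strongly convex functions of $\theta-x$, including the penalty above. It also contains the Bregman divergences of such functions. It is closed under adding a continuously differentiable convex function of $\theta$, such as a ridge term.

**Theorem 2.5 (The factor two is optimal).** *Consider an oblivious scheme with an order-preserving regularizer, a constant batch size and any schedule. For every $C<2$, some shift in $\mathcal G$ has $\limsup_t\mathrm{PR}(\theta_t)>C\cdot\mathrm{PR}^*$ with positive probability.*

## 3. No Smooth Regularizer Repairs Every Linear Shift

We now drop order preservation and allow any dimension. A *linear shift* (Miller et al., 2021) has

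$$z=(\Sigma_0+\Sigma(\theta))z_0+\mu_0+\mu(\theta),$$

where $\Sigma,\mu$ are linear, $z_0$ is centered with identity covariance, and $\Sigma_0+\Sigma(\theta)$ has full rank on $\Theta$. Its performative risk is a convex quadratic.

**Theorem 3.1 (Lipschitz gradients).** *Let $d\ge1$. Consider an oblivious Reg-R-ERM scheme for which $\nabla R$ is Lipschitz on $\Theta\times\Theta$, with arbitrary $(\lambda_t)$ and $(N_t)$. There is a Gaussian linear shift with strongly convex risk and an interior optimum $\theta_{\rm PO}$ such that*

$$\Pr(\theta_t\to\theta_{\rm PO})<1.$$

*The shift can be taken to be a strict contraction in the Wasserstein distance $W_1$.*

Plain population retraining converges geometrically on these instances, so they satisfy the premise of Kabra and Patel's question. The obstruction is that a regularizer with bounded condition number cannot hold the model still against a bias much larger than the noise.

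## 4. One Almost Smooth Regularizer Reaches the Optimum

Our main result shows that any weakening of the Lipschitz modulus reverses Theorem 3.1. It also covers nonlinear shifts.

**Definition 4.1 (Regular shifts).** A map $\mathcal D$ is *regular* if:

1. it is Lipschitz in $W_1$, with any finite constant;
2. its fourth moments are bounded on $\Theta$;
3. for all $\theta$ and $i$, both $z_i>\theta_i$ and $z_i<\theta_i$ have positive probability under $\mathcal D(\theta)$.

A linear shift is regular whenever $z_0$ has full support and a finite fourth moment. By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.

**Theorem 4.2 (A universal regularizer).** *Let $d\ge2$, fix $N_t=N\ge1$, and let $\omega$ be a modulus with $\omega(u)/u\to\infty$ as $u\downarrow0$. There is a regularizer $R$ such that $R(\cdot,x)$ is 1-strongly convex and minimized at $x$, the gradient $\nabla R$ has modulus of continuity $O(\omega)$ on $\Theta\times\Theta$, and the following hold.*

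1. *There is a nondecreasing schedule $(\lambda_t)$ such that, for every regular shift with convex $\mathrm{PR}$ and every $\theta_0$, almost surely $\mathrm{PR}(\theta_t)\to\mathrm{PR}^*$.*
2. *There is a schedule such that, for every regular shift and every $\theta_0$, almost surely $\frac1T\sum_{t\le T}\mathrm{PR}(\theta_t)\to\mathrm{PR}^*$.*

*The regularizer and both schedules depend only on $d$, $N$ and $\omega$.*

Neither part requires plain retraining to converge. Taking $\omega(u)=u\log(1+1/u)$ makes $\nabla R$ Hölder continuous of every order below one. If instead $\omega(u)/u$ stays bounded, a modulus $O(\omega)$ is a Lipschitz bound and Theorem 3.1 applies. This gives an exact threshold.

**Corollary 4.3 (Smoothness threshold).** *Let $d\ge2$ and let $\omega$ be a modulus. An oblivious scheme whose $\nabla R$ has modulus $O(\omega)$ can converge almost surely to $\Theta_{\rm PO}$ on all Gaussian linear shifts if and only if $\omega(u)/u\to\infty$ as $u\downarrow0$.*

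The construction has three ingredients.

- The weight $\lambda_t$ selects the scale at which (1) probes $R$. A single $R$ can hold a different instruction at each of infinitely many scales, and the schedule calls them in turn.
- The batch mean falls on both sides of the current model. By accepting some residuals and nearly ignoring others, an instruction can move the model along any axis in either direction. It can also move the model by an amount proportional to a moment of the data.
- The fine position of the model stores these measurements. When $d\ge2$, the model can carry them elsewhere without colliding with positions that encode other outcomes.

Together these implement a local search on $\mathrm{PR}$. A scalar problem is covered after appending one coordinate of independent Gaussian noise. The construction uses exact arithmetic and gives no useful rate. It shows what the update (1) can achieve in principle, and is not meant for deployment.

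## 5. Related Work

**Regularized retraining.** The closest work is Kabra and Patel (2024). Their ridge penalty targets $\Theta_{\rm PO}$ for a known scalar shift, and their oblivious proximal penalty targets $\Theta_{\rm PS}$ for mean shifts. Perdomo et al. (2020) use a quadratic penalty to obtain approximate optimality under weak performativity. Drusvyatskiy and Xiao (2023) analyze proximal methods that converge to stable points. Cyffers et al. (2026) find optimal ridge weights in performative regression, and these depend on the performative effect. Hardt (2026) shows that regularized retraining recovers the direction of a model-independent signal. We know of no earlier oblivious regularizer that attains performative optimality under covariance shifts, nor of a lower bound covering all smooth regularizers.

**Performative optimality.** Optima can be found by estimating the shift or by bandit exploration (Miller et al., 2021; Izzo et al., 2021; Jagadeesan et al., 2022). These algorithms keep statistics across deployments and come with rates. Our results concern whether the fixed update (1) suffices.

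**Simulation by optimization methods.** Abbe and Sandon (2020) and Abbe et al. (2021) show that small-batch gradient descent on a designed model can simulate general learning algorithms, while low-precision population gradients cannot. We borrow from them the idea of programming an optimizer and using its parameters as memory. In our setting the model and loss are fixed, and only a convex penalty is designed. Bolte and Pauwels (2022) build counterexamples from convex functions with prescribed behavior at infinitely many scales. The penalty in Theorem 2.3 is the asymmetric square of Newey and Powell (1987), applied to the change in the model.

## 6. Conclusion

Finite-sample error and covariance shift are two failure modes of retraining, but a regularizer can use the first to correct the second. For order-preserving penalties on $\mathcal G$, the best guarantee is a factor of two. For general penalties in dimension at least two, exact optimality is possible precisely when the gradient may be less regular than Lipschitz. Several questions remain.

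- Does a universal regularizer exist for $d=1$ without an extra coordinate?
- What is the best convergence rate when $\nabla R$ is Hölder of a given order?
- Which other losses admit a universal regularizer? Adding a function of $z$ to the loss changes $\Theta_{\rm PO}$ but not the iterates, so the regularizer must depend on the loss.

---

# Appendix

Write $r_t=\bar z_t-\theta_{t-1}$ and $h_t=\theta_t-\theta_{t-1}$, and let $\mathcal F_t$ be the history through round $t$. Let $\Pi$ be the projection onto $\Theta$. If $R$ is differentiable in $\theta$ and $\theta_t$ is interior, then

$$r_t=h_t+\lambda_t\nabla R(\theta_t,\theta_{t-1}).\tag{2}$$

We use the following fact twice.

**Equivalence.** For a fixed oblivious Reg-R-ERM scheme and a fixed $t$, the laws of $\theta_t$ under two nondegenerate Gaussian shifts have the same null sets. Indeed, $\theta_t$ is the same function of $(\bar z_1,\dots,\bar z_t)$ under both, and this vector has an everywhere positive density under both.

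For scalar shifts, put $m(\theta)=\mu_0-(1-\mu)\theta$ and $s(\theta)=\sigma_0+\sigma\theta$, so that $2\,\mathrm{PR}=m^2+s^2$.

## A. Proof of Theorem 2.2

Take $0<\varepsilon<1$, $\mu=1-\varepsilon$, $\mu_0=\varepsilon$, $\sigma_0=\varepsilon^2$ and $\sigma\in\{0,\sqrt\varepsilon\}$. The two shifts have the same means, so they produce the same iterates.

For $\sigma=0$, we have $2\,\mathrm{PR}(1)=\varepsilon^4$, while $2\,\mathrm{PR}\ge\varepsilon^2/4$ on $[0,\frac12]$. For $\sigma=\sqrt\varepsilon$, we have $2\,\mathrm{PR}(0)\le2\varepsilon^2$, while $2\,\mathrm{PR}\ge\varepsilon/4$ on $[\frac12,1]$. One of the two halves is visited infinitely often. Hence one of the shifts has $\limsup_t\mathrm{PR}(\theta_t)/\mathrm{PR}^*\ge1/(8\varepsilon)$, which exceeds $C$ for small $\varepsilon$. ∎

## B. Proof of Theorem 2.3

**Convergence.** Write $\kappa=\kappa_N$. The update is

$$\theta_t=\Pi\Big(\theta_{t-1}+\frac{(r_t)_+}{1+\kappa t}-\frac{(r_t)_-}{1+t}\Big).$$

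Let $g(\theta)=\mathbb E[r_+/\kappa-r_-]$ for $r\sim\mathcal N(m(\theta),s(\theta)^2/N)$. The ratio $\mathbb E(u+Z)_+/\mathbb E(u+Z)_-$ is strictly increasing in $u$ and equals $\kappa$ at $u=\sqrt N$. So the continuous function $g$ has the sign of $m-s$ on $\Theta$.

The affine function $m-s$ is strictly decreasing. Let $\theta^\circ\in\mathbb R$ be its root, and put $\hat\theta=\Pi(\theta^\circ)$. Then $(\theta-\hat\theta)g(\theta)<0$ on $\Theta\setminus\{\hat\theta\}$. Since $\Pi$ is nonexpansive,

$$\mathbb E[(\theta_t-\hat\theta)^2\mid\mathcal F_{t-1}]\le(\theta_{t-1}-\hat\theta)^2-\tfrac2t\,|(\theta_{t-1}-\hat\theta)g(\theta_{t-1})|+O(t^{-2}).$$

We apply the theorem of Robbins and Siegmund (1971): if nonnegative adapted $X_t,Y_t$ satisfy $\mathbb E[X_t\mid\mathcal F_{t-1}]\le X_{t-1}-Y_{t-1}+c_t$ with summable constants $c_t\ge0$, then almost surely $X_t$ converges and $\sum Y_t<\infty$. Thus $(\theta_t-\hat\theta)^2$ converges, and the limit is zero because $\sum1/t=\infty$.

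**Risk.** The quantity $c_0=s+\rho m$ does not depend on $\theta$, and $m$ maps $\mathbb R$ onto $\mathbb R$. By Cauchy–Schwarz,

$$\min_{\mathbb R}(m^2+s^2)=\frac{c_0^2}{1+\rho^2},\qquad\text{and at the minimizer }\ s=\frac{c_0}{1+\rho^2}.\tag{3}$$

At $\theta^\circ$ we have $m=s=c_0/(1+\rho)$. Therefore

$$\mathrm{PR}(\theta^\circ)=A(\rho)\min_{\mathbb R}\mathrm{PR},\qquad A(\rho)=\frac{2(1+\rho^2)}{(1+\rho)^2}\in[1,2].\tag{4}$$

This proves the bound if $\hat\theta=\theta^\circ$. Otherwise $\hat\theta$ is an endpoint of $\Theta$. If the unconstrained minimizer lies at or beyond that endpoint, then $\hat\theta$ is optimal on $\Theta$. If not, $\hat\theta$ lies between the minimizer and $\theta^\circ$, so $\mathrm{PR}(\hat\theta)\le\mathrm{PR}(\theta^\circ)$. ∎

## C. Proof of Theorem 2.5

**Two shifts.** Let $c=\frac12$ and $0<\varepsilon\le\frac18$. Both shifts have $s(\theta)=\varepsilon(\theta+\varepsilon^2)$, and their mean residuals are

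$$m_1(\theta)=s(c)-(\theta-c),\qquad m_2(\theta)=s(c)-\varepsilon^2(\theta-c).$$

They have $\rho=\varepsilon$ and $\rho=1/\varepsilon$ respectively, and $\theta^\circ=c$ for both. By (3), their unconstrained minimizers satisfy $s(\theta_j^*)=s(c)(1+\rho)/(1+\rho^2)$. The factor multiplying $s(c)$ lies in $(1,1+\varepsilon)$ for $j=1$ and in $(\varepsilon,1)$ for $j=2$. Since $\varepsilon/2\le s(c)\le\varepsilon$, it follows that $\theta_1^*\in(c,c+\varepsilon)$ and $\theta_2^*\in(0,c)$.

By (4), both shifts have $\mathrm{PR}(c)/\mathrm{PR}^*=A(\varepsilon)=A(1/\varepsilon)$. This exceeds $C$ for small $\varepsilon$. Suppose the theorem fails. Then almost surely, for all large $t$,

$$\theta_t\in I:=(c,c+2\varepsilon)\ \text{ under shift 1},\qquad\theta_t<c\ \text{ under shift 2}.\tag{5}$$

**A consequence for the noise.** Write $r_t=m_j(\theta_{t-1})+s(\theta_{t-1})\xi_t$ with independent $\xi_t\sim\mathcal N(0,1/N)$, and consider shift 1.

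If $\nabla R(c,c)<0$, take $\varepsilon$ small enough that $\nabla R<0$ on $I^2$. Then (2) and (5) give $r_t\le2\varepsilon$ eventually. This is impossible, because $\Pr(r_t>2\varepsilon\mid\mathcal F_{t-1})$ is bounded away from zero.

Otherwise, take $\varepsilon$ small enough that $\nabla R\ge-\gamma/2$ on $I^2$. On $I$ we have $m_1\le\varepsilon$ and $s\ge\varepsilon/2$. By (2), eventually $s(\theta_{t-1})\xi_t\ge-3\varepsilon-\gamma\lambda_t/2$, and hence $\varepsilon\xi_t\ge-6\varepsilon-\gamma\lambda_t$. So almost surely, for all large $t$,

$$1-\varepsilon^2+\varepsilon\xi_t+\gamma\lambda_t\ge0.\tag{6}$$

**Coupling.** Run one step of shift $j$ from $x_j$, where $x_2\ge x_1\ge c$, using a common $\xi_t$ that satisfies (6). Since $m_2\ge m_1$ on $[c,1]$, the batch means satisfy

$$\bar z^{(2)}-\bar z^{(1)}\ge(x_2-x_1)(1-\varepsilon^2+\varepsilon\xi_t).$$

The objective in (1) has derivative $\theta-\bar z^{(j)}+\lambda_t\nabla R(\theta,x_j)$. By order preservation and (6), the derivative for $j=2$ is everywhere at most that for $j=1$. Thus the new iterate of shift 2 is at least that of shift 1.

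By (5) and (6), there is a deterministic $t_0$ such that, with positive probability under shift 1, $\theta_t>c$ for all $t\ge t_0$ and (6) holds for all $t>t_0$. Let $B$ be the set of values of $\theta_{t_0}$ from which this event has positive probability. Then $\theta_{t_0}\in B$ has positive probability under shift 1, and by equivalence also under shift 2. From each point of $B$, the coupling keeps shift 2 above $c$ forever with positive probability. This contradicts (5). ∎

## D. Proof of Theorem 3.1

For an interior point $x^*$, a unit vector $u$ and a small $\varepsilon>0$, define

$$\mathcal D_{x^*,u}(\theta)=\mathcal N\Big(\theta+u-\tfrac{\varepsilon^2}2(\theta-x^*),\ s(\theta)^2I\Big),\qquad s(\theta)=\varepsilon\Big(1+\frac{\langle u,\theta-x^*\rangle}{2d}\Big).$$

This is a linear shift with $\varepsilon/2\le s\le3\varepsilon/2$ on $\Theta$. Its risk is strongly convex, and $\nabla\mathrm{PR}(x^*)=-\frac{\varepsilon^2}2u+d\varepsilon\frac{\varepsilon}{2d}u=0$. So $\theta_{\rm PO}=x^*$.

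Coupling through common noise bounds the square of its $W_1$-Lipschitz constant by $(1-\varepsilon^2/2)^2+\varepsilon^2/(4d)<1$. For any batch size,

$$\mathbb E[\|r_t-u\|^2\mid\mathcal F_{t-1}]\le3d\varepsilon^2.\tag{7}$$

Let $v(x)=\nabla R(x,x)$.

**Case 1: $v(x^*)\ne0$ at some interior $x^*$.** Take $u=-v(x^*)/\|v(x^*)\|$. If $\theta_t\to x^*$, then (2) and continuity give $\langle u,r_t\rangle\le\langle u,h_t\rangle$ eventually, and the right side tends to zero. But for small $\varepsilon$, the variable $\langle u,r_t\rangle$ is conditionally Gaussian with mean at least $\frac12$. So it almost surely exceeds $\frac12$ infinitely often, and convergence has probability zero.

In the remaining cases, $v\equiv0$ on $\Theta$ by continuity. Let $\gamma$ be the strong convexity constant and $L\ge\gamma$ a Lipschitz constant of $\nabla R$. Put $\kappa=L/\gamma$ and $\eta_t=1/(1+\gamma\lambda_t)$. The optimality condition for (1), tested against $\theta_{t-1}$, gives

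$$\langle r_t,h_t\rangle\ge\|h_t\|^2/\eta_t,\qquad\text{and hence}\qquad\|h_t\|\le\eta_t\|r_t\|.\tag{8}$$

**Case 2: $\sum\eta_t=\infty$.** Take any $x^*$ and $u$. When $\theta_t$ is interior, (2) gives $\|r_t\|\le\kappa\|h_t\|/\eta_t$. Together with (8), this yields

$$\langle u,h_t\rangle\ge\langle r_t,h_t\rangle-\|r_t-u\|\|h_t\|\ge\eta_tY_t,\qquad Y_t=\frac{\|r_t\|^2}{\kappa^2}-\|r_t-u\|\|r_t\|.$$

By (7), for small $\varepsilon$ we have $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge1/(2\kappa^2)$. The conditional variances of $Y_t$ are bounded.

Let $S_t=\sum_{l\le t}\eta_l$. Since $\eta_t\le1$, we have $\sum\eta_t^2/S_t^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{l\le t}\eta_l(Y_l-\mathbb E[Y_l\mid\mathcal F_{l-1}])=o(S_t)$. Thus $\sum\eta_tY_t=+\infty$ almost surely. If $\theta_t\to x^*$, the iterates are eventually interior, and so $\langle u,\theta_t\rangle\to\infty$. This is impossible.

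**Case 3: $\sum\eta_t<\infty$.** Take two of the shifts, with distinct optima $x_1^*,x_2^*$, and suppose both converge almost surely. For small $\varepsilon$, (7) gives $\mathbb E[\|r_t\|\mid\mathcal F_{t-1}]\le2$. Under shift $j$ we have $\|\theta_{t_0}-x_j^*\|\le\sum_{t>t_0}\|h_t\|$. Conditioning on $\mathcal F_{t_0}$ and using (8),

$$\|\theta_{t_0}-x_j^*\|\le2\sum_{t>t_0}\eta_t\quad\text{almost surely}.$$

For large $t_0$, the two laws of $\theta_{t_0}$ therefore have disjoint supports. This contradicts equivalence. ∎

## E. Proof of Theorem 4.2

We first build a search procedure from idealized instructions, and then realize all the instructions in one regularizer. In this appendix, $|\cdot|$ and all distances refer to the sup norm.

### E.1 Uniform classes of shifts

Write $\mathbb E_x$ and $\Pr_x$ for the law of the residual $r=\bar z-x$ of a batch drawn from $\mathcal D(x)$. For $K\ge1$, let $\mathcal C_K$ be the class of shifts such that, for all $i,x,x'$, both signs and all 1-Lipschitz $\varphi$,

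$$\mathbb E_xr_i^4\le K,\qquad{\Pr}_x(\pm r_i\ge1/K)\ge1/K,\qquad|\mathbb E_x\varphi(r_i)-\mathbb E_{x'}\varphi(r_i)|\le K|x-x'|.$$

Every regular shift lies in $\mathcal C_K$ for all large $K$. The first bound follows from Jensen's inequality, and the third from coupling the samples. For the second, $x\mapsto\mathbb E_x\min\{1,(\pm r_i)_+\}$ is continuous and positive. It is therefore at least some $2c>0$ on $\Theta$, which gives $\Pr_x(\pm r_i\ge c)\ge c$.

A *test function* is a nondecreasing Lipschitz map $\mathbb R\to[0,1]$ that vanishes on $(-\infty,\tau]$ for some $\tau>0$.

**Lemma E.1 (Statistics).** *For all $K$ and $\alpha>0$, there are test functions $\varphi_1,\varphi_2$ and a polynomial $Q$ in the $4d$ numbers $\mathbb E_x\varphi_q(\pm r_i)$ that is within $\alpha$ of $\mathrm{PR}(x)$, for all $x$ and all shifts in $\mathcal C_K$. Consequently, the risks of the shifts in $\mathcal C_K$ are uniformly equicontinuous.*

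*Proof.* Averaging $N$ samples divides the variance by $N$, so

$$2\,\mathrm{PR}(x)=\sum_i\big[N\,\mathbb E_xr_i^2-(N-1)(\mathbb E_xr_i)^2\big].$$

Take $\varphi_q(u)=(\min\{(u-\tau)_+,B\}/B)^q$. By the fourth-moment bound, $B^q\,\mathbb E_x\varphi_q(\pm r_i)\to\mathbb E_x(\pm r_i)_+^q$ uniformly as $\tau\to0$ and $B\to\infty$. Substitution gives $Q$. The approximation is Lipschitz in $x$, uniformly over $\mathcal C_K$, which gives equicontinuity. ∎

### E.2 Instructions and programs

An **instruction** consists of a duration $T>0$ and functions $H_i^\eta:\mathbb R\times\Theta\to[-1,1]$, for $i\le d$ and $\eta\in(0,1]$. We require constants $L,\tau>0$, independent of $\eta$, such that:

- $u\mapsto H_i^\eta(u;x)$ is nondecreasing, $L$-Lipschitz and zero on $[-\tau,\tau]$;
- $x\mapsto H_i^\eta(u;x)$ is $(L/\eta)$-Lipschitz.

Write $H^\eta(r;x)=(H_i^\eta(r_i;x))_{i\le d}$. An **$(\eta,\zeta)$-run** is an adapted process $x_0,\dots,x_n$ in $\Theta$, with $n=\lceil T/\eta\rceil$, satisfying

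$$x_{t+1}=\Pi\big(x_t+\eta H^\eta(r_{t+1};x_t)\big)+\eta e_{t+1},\qquad\mathbb E[\,|e_{t+1}|\mid\mathcal F_t]\le\zeta,$$

where $r_{t+1}$ has conditional law $\Pr_{x_t}$. We call the first term the *ideal step*. The total error $\mathcal E=\eta\sum_t|e_t|$ has mean at most $(T+1)\zeta$. Once $T$ is fixed, a small $\zeta$ therefore makes $\mathcal E$ as small as we wish, with probability as close to one as we wish.

A **program** is a finite list of instructions, each with positive upper thresholds for $\eta$ and $\zeta$. A guarantee for a program must hold for every shift in $\mathcal C_K$ and all consecutive runs that respect the thresholds. Probabilities are conditional on the history at the start of the program.

Fix $K$, and let $\chi(u)=\min\{1,(2Ku-1)_+\}$. Each of $\chi(r_i)$ and $\chi(-r_i)$ equals one with probability at least $1/K$.

**Lemma E.2 (Round).** *Let $1/a$ be a positive integer, and let $G_a=\{a/2,3a/2,\dots,1-a/2\}$. For every $\alpha>0$ there is a program that, from any $x_0$ and with probability at least $1-\alpha$, stays within $2a$ of $x_0$ and ends within $\alpha$ of $G_a^d$.*

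*Proof.* Let $\nu=\eta/(2K)$, and define

$$W(p)=\Big[\min\Big\{1,\ \frac p\eta,\ 1+\frac{a/2-p}\nu\Big\}\Big]_+,\qquad w_\pm(y)=\max_{g\in G_a}W(\pm(g-y)).$$

Then $H_i^\eta(u;x)=w_+(x_i)\chi(u)-w_-(x_i)\chi(-u)$ is an instruction with $L=2K$. Require $\eta\le a/4$.

Fix a coordinate, and let $V_t\le a/2$ be its distance to $G_a$. An ideal step never passes a grid point. With probability at least $1/K$, it moves toward a nearest grid point and reduces $V_t$ by $\min(\eta,V_t)$. It can increase $V_t$ only when $V_t>a/2-\nu\ge\eta$, and then by at most $\nu$. Since $\min(\eta,V_t)\ge\eta V_t$,

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\frac{\min(\eta,V_t)}{2K}+\eta\zeta\le\Big(1-\frac\eta{2K}\Big)V_t+\eta\zeta.$$

Thus $\mathbb EV_n\le e^{-T/(2K)}+2K\zeta$. Taking $T$ large and then $\zeta$ small proves the claim about the endpoint, by Markov's inequality in each coordinate.

Let $J$ be a closed interval between consecutive points of $G_a\cup\{0,1\}$ that contains the initial coordinate. An ideal step does not increase the distance to $J$ while that distance is at most $a/4$. So on the event $\{\mathcal E\le a/4\}$, the coordinate stays within $a/4$ of $J$, and hence within $2a$ of its start. ∎

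**Lemma E.3 (Route).** *Let $d\ge2$ and let $S\subset(0,1)^d$ be finite. For each $s\in S$, let $B_s\subset(0,1)^d$ be an open box containing $s$ and a target $F(s)$. Suppose that the targets are distinct and lie outside $S$. For every $\alpha>0$ there are $\alpha'>0$ and a program with the following property. Started within $\alpha'$ of any $s\in S$, with probability at least $1-\alpha$ it stays in $B_s$ and ends within $\alpha$ of $F(s)$.*

*Proof.* Place a token on each point of $S$, and move the tokens to their targets one at a time. Since $d\ge2$, each token can follow an axis-parallel polygonal path in its box that avoids the current positions of the others. This gives a finite list of slides. We give one instruction for each.

Consider a slide along a segment $J$ from $p$ to $p'$, in the positive direction of coordinate $i$. The negative direction is symmetric. Choose $\beta>0$ so that all other tokens are more than $3\beta$ from $J$. Require also that the closed $\beta$-neighborhoods of $J$ and of the other tokens lie in their respective boxes. Set

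$$H_i^\eta(u;x)=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(x,J)}\beta\Big)_+\Big\}\cdot\min\Big\{1,\frac{(p_i'-x_i)_+}\eta\Big\}\cdot\chi(u),$$

and set the other components to zero.

Suppose the run starts within $\epsilon\le\beta/2$ of a token, and consider the event $\{\mathcal E\le\epsilon\}$. If that token is stationary, the first factor stays zero, and the run remains within $2\epsilon$ of the token. If it is the moving token, the run remains within $2\epsilon$ of $J$, because ideal steps do not increase $\operatorname{dist}(\cdot,J)$.

In the second case, let $V_t=(p_i'-x_{t,i})_+$ until the run first leaves the closed $\beta$-neighborhood of $J$, and let $V_t=0$ from then on. As in Lemma E.2,

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\eta/K)V_t+\eta\zeta,\qquad\text{so}\qquad\mathbb EV_n\le e^{-T/K}+K\zeta.$$

Take $T$ large and then $\zeta$ small. In both cases, with probability arbitrarily close to one, the run stays in its box and ends within $2\epsilon$ of its token's new position. Each slide at most doubles the tolerance. A sufficiently small $\alpha'$ and a union bound finish the proof. ∎

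**Lemma E.4 (Read).** *Fix a finite $S\subset(0,1)^d$, a test function $\varphi$, a coordinate $i$, a sign and $\alpha>0$. There are $\alpha'>0$ and a finite set $S'\subset(0,1)^d$ in which each point $s'$ has a parent in $S$ within distance $\alpha$, and a value $\operatorname{val}(s')\in\mathbb R$, such that the following holds.*

*For every $\alpha''>0$ there is a program that, started within $\alpha'$ of any $s\in S$, with probability at least $1-\alpha$ stays within $\alpha$ of $s$ and ends within $\alpha''$ of some $s'\in S'$ with parent $s$ and*

$$|\operatorname{val}(s')-\mathbb E_s\varphi(\pm r_i)|\le\alpha.$$

*Proof.* Take the sign $+$. Choose $\epsilon\le\min(1,\alpha)/3$ so that the closed $3\epsilon$-neighborhoods of the points of $S$ are disjoint and lie in $(0,1)^d$. Put $\alpha'=\epsilon^2$.

First run the instruction $H_i^\eta(u;x)=\varphi(u)$, with the other components zero, duration $T=\epsilon$ and $\eta\le\epsilon^2$. On $\{\mathcal E\le\epsilon^2\}$, the run stays within $\epsilon+3\epsilon^2\le2\epsilon$ of $s$, and $\Pi$ is never active. Along such a run,

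$$|\mathbb E_{x_t}\varphi(r_i)-\mathbb E_s\varphi(r_i)|\le2K\operatorname{Lip}(\varphi)\,\epsilon.$$

The martingale $\eta\sum_t(\varphi(r_{t+1,i})-\mathbb E_{x_t}\varphi(r_i))$ has variance at most $n\eta^2\le2\epsilon\eta$. Also $\epsilon\le n\eta\le\epsilon+\epsilon^2$. So for small $\eta$ and $\zeta$, with probability at least $1-\alpha/2$, we have $\mathcal E\le\epsilon^2$ and

$$x_{n,i}-s_i=\epsilon\,\mathbb E_s\varphi(r_i)+O(\epsilon^2).$$

The implied constant depends only on $K$ and $\varphi$.

Now apply Round with a fixed mesh $a\le\epsilon^2$ and accuracy $\min(\alpha'',\epsilon^2,\alpha/2)$. On success, its path and the grid point $s'$ that it approaches lie within $3\epsilon^2$ of $x_n$, and hence within $3\epsilon$ of $s$.

Let $S'$ consist of the points of $G_a^d$ within $3\epsilon$ of $S$. The parent of $s'$ is the unique such $s$, and $\operatorname{val}(s')=(s_i'-s_i)/\epsilon$. This value has error $O(\epsilon)$, which is at most $\alpha$ for small $\epsilon$. None of these choices depends on $\alpha''$. For the sign $-$, use $H_i^\eta=-\varphi(-u)$ and negate the value. ∎

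**Lemma E.5 (Search).** *Let $d\ge2$, $\delta\in(0,1]$ and $\alpha>0$. There is a program that, from any $x_0$ and with probability at least $1-\alpha$, stays within $4\delta$ of $x_0$ and ends at a point $x$ with*

$$\mathrm{PR}(x)\le\min\{\mathrm{PR}(x'):x'\in\Theta,\ |x'-x_0|\le\delta\}+\alpha.$$

*Proof.* Take $\varphi_1,\varphi_2,Q$ from Lemma E.1 with accuracy $\alpha/8$. Choose a mesh $a\le\delta/4$ such that every risk in $\mathcal C_K$ varies by at most $\alpha/8$ over distance $a$.

For $y\in G_a^d$, list the grid points within $2\delta$ of $y$ as *candidates* $c_1(y),\dots,c_M(y)$. Use repetitions so that $M$ does not depend on $y$. Let $B_y=\{x\in(0,1)^d:|x-y|<3\delta\}$, and let $\beta\le a/2$ be a small parameter.

*States.* We define successive finite sets of *states*. Each state is a point labelled by a grid point $y$ and a list of recorded values, and it lies in $B_y$. The program begins with Round. The first states are the points $y\in G_a^d$, each labelled by itself and an empty list.

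For each $l\le M$ and each of the $4d$ statistics in turn, do the following.

1. Give each current state its own target within $\beta$ of $c_l(y)$ and outside the current set of states. Route each state to its target inside $B_y$. The target inherits the label.
2. Read the statistic at the targets, with accuracy $\beta$. Each point of $S'$ becomes a new state. It inherits its parent's label, with its own value appended.

A final label contains $4d$ values for each candidate. Applying $Q$ gives an estimated risk for each candidate. The program ends by routing each final state, with accuracy $\beta$, to its own new target within $\beta$ of a candidate with the least estimate.

*Tolerances.* The sets of states and the input tolerances of the Reads are now fixed. Choose the accuracy of each Route to be at most $\beta$ and at most the input tolerance of the following Read. This determines the Route's input tolerance. Choose the output accuracy of the preceding Read ($\alpha''$) or Round to be at most that tolerance and at most $\beta$.

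The guarantees now compose. There are $8dM+2$ calls, and each fails with probability at most $\beta$. The total is at most $\alpha$ for small $\beta$.

*Correctness.* Suppose all calls succeed. The initial rounding selects $y$ with $|y-x_0|\le3a$. The rest of the path stays in $B_y$, so the whole path is within $4\delta$ of $x_0$.

Each recorded value is within $\beta+K\operatorname{Lip}(\varphi_q)\beta$ of the corresponding statistic at its candidate. For small $\beta$, every estimated risk therefore has error at most $\alpha/4$. The selected candidate is then within $\alpha/2$ of the best candidate in risk.

Every $x'\in\Theta$ with $|x'-x_0|\le\delta$ is within $a/2$ of a grid point. That grid point is a candidate, because $\delta+3a+a/2\le2\delta$. Finally, the endpoint is within $2\beta\le a$ of the selected candidate. The total loss is at most $\alpha/2+\alpha/8+\alpha/8<\alpha$. ∎

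### E.3 One regularizer holds all the instructions

**Lemma E.6 (Compile).** *Let $\omega$ be as in Theorem 4.2. Take a sequence of instructions, where the $j$-th has functions $H_{j,i}^\eta$, constant $L_j$, class index $K_j$ and thresholds $\bar\eta_j,\zeta_j\in(0,1]$. There are a regularizer with the convexity, minimizer and continuity properties of Theorem 4.2, increasing weights $\Lambda_j$, and steps $\eta_j\le\bar\eta_j$ with the following property. For every $j$ and every shift in $\mathcal C_{K_j}$, iterating (1) with $\lambda=\Lambda_j$ gives an $(\eta_j,\zeta_j)$-run of instruction $j$.*

*Proof.* **An intermediate modulus.** Let $\phi(u)=\sqrt{u(\omega(u)+4u)}$. It is concave, being a geometric mean of concave functions. The ratio $\phi(u)/u$ is nonincreasing, is at least 2, and tends to infinity at zero. Hence

$$\phi(\phi(u))\le\phi(u)^2/u=\omega(u)+4u.\tag{9}$$

Let $b$ be the odd extension of $\phi^{-1}$. It is an increasing $\frac12$-Lipschitz bijection of $\mathbb R$, with $b(p)=o(|p|)$ at zero. Its convexity on $[0,\infty)$ gives

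$$|b(p)-b(p')|\ge b(|p-p'|/2).\tag{10}$$

**The regularizer.** Put $c_j=2^{-j-1}/L_j$ and $\eta_j=c_j/\Lambda_j$, with $\Lambda_j$ to be chosen. Define

$$\psi_{j,i}(p;x)=\eta_jH_{j,i}^{\eta_j}(\Lambda_jp;x),\qquad\Psi_i(p;x)=b(p)+\sum_{j\ge1}\psi_{j,i}(p;x).$$

Each $\psi_{j,i}$ is nondecreasing and $2^{-j-1}$-Lipschitz in $p$, and vanishes at $p=0$. So $\Psi_i(\cdot;x)$ is an increasing 1-Lipschitz bijection that fixes zero. Let $g_i(\cdot;x)$ be its inverse, and set

$$R(\theta,x)=\sum_{i=1}^d\int_0^{\theta_i-x_i}g_i(u;x)\,du.$$

This is 1-strongly convex in $\theta$ and minimized at $\theta=x$.

**One step.** The objective in (1) is separable. So the update from $x$ is $\Pi(x+\tilde h)$, where $\tilde h$ is the unconstrained step. With $p_i=g_i(\tilde h_i;x)$, we have $\tilde h_i+\lambda p_i=r_i$ and $\tilde h_i=\Psi_i(p_i;x)$. Since $p_i$ and $\tilde h_i$ have the same sign,

$$|\lambda p_i-r_i|=|\tilde h_i|\le|p_i|\le|r_i|/\lambda.\tag{11}$$

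Let $A_j(q)$ be the supremum of $|b(p)+\sum_{l<j}\psi_{l,i}(p;x)|$ over $|p|\le q$, $i$ and $x$. It depends only on $\Lambda_1,\dots,\Lambda_{j-1}$, and $A_j(q)\le q$. The finitely many earlier terms vanish near $p=0$, so $A_j(q)=o(q)$ as $q\downarrow0$. For $\lambda=\Lambda_j$, (11) gives

$$\Big|\frac{\tilde h_i}{\eta_j}-H_{j,i}^{\eta_j}(r_i;x)\Big|\le\frac{L_j|r_i|}{\Lambda_j}+\frac{\Lambda_j}{c_j}A_j\Big(\frac{|r_i|}{\Lambda_j}\Big)+\sum_{l>j}\frac{\eta_l}{\eta_j}.\tag{12}$$

Splitting at $|r_i|=\sqrt\Lambda$ shows that

$$\Lambda A_j(|r_i|/\Lambda)\le|r_i|\sup_{0<q\le\Lambda^{-1/2}}\frac{A_j(q)}q+\frac{r_i^2}{\sqrt\Lambda}.$$

So the expectations of the first two terms on the right of (12) tend to zero as $\Lambda_j\to\infty$, uniformly over $x$ and $\mathcal C_{K_j}$.

**The weights.** Choose $\Lambda_j>\Lambda_{j-1}$ inductively, so large that:

- (a) $\eta_j\le\bar\eta_j$, and $\eta_j\le2^{-j}\eta_l\zeta_l$ for all $l<j$;
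- (b) the first two terms on the right of (12), summed over $i$, have expectation at most $\zeta_j/2$;
- (c) $\min\{2\eta_j,L_ju\}\le2^{-j}\phi(u)$ for all $u\ge0$.

Condition (c) holds for small $\eta_j$. For $u\le2\eta_j/L_j$ it follows from $\phi(u)/u\to\infty$, and for larger $u$ it follows from the monotonicity of $\phi$.

By (a), the last term of (12) is at most $\zeta_j/2$. Since $\Pi$ is nonexpansive, (b) now shows that the iterates form an $(\eta_j,\zeta_j)$-run.

**Continuity.** Each $\psi_{j,i}$ is bounded by $\eta_j$ and is $L_j$-Lipschitz in $x$. By (c),

$$|\Psi_i(p;x)-\Psi_i(p;x')|\le\phi(|x-x'|).$$

Suppose $|\theta-\theta'|$ and $|x-x'|$ are at most $u\le1$. Let $p$ and $p'$ be the $i$-th components of $\nabla R(\theta,x)$ and $\nabla R(\theta',x')$. Then $\Psi_i(p;x)=\theta_i-x_i$ and $\Psi_i(p';x')=\theta_i'-x_i'$. By (10),

$$b(|p-p'|/2)\le|\Psi_i(p;x)-\Psi_i(p';x)|\le2u+\phi(u)\le2\phi(u).$$

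Concavity and (9) give $|p-p'|\le4\phi(\phi(u))\le4\omega(u)+16u$. This is $O(\omega(u))$, because $\omega(u)\ge u\,\omega(1)$. ∎

### E.4 The two schedules

For $k\ge1$, take two programs from Lemma E.5, both with $K=k$ and $\alpha=k^{-2}$. The local program $P_k$ has $\delta=1/k$, and the global program $P_k'$ has $\delta=1$. Apply Lemma E.6 to the instructions of $P_1,P_1',P_2,P_2',\dots$, in this order. This defines $R$.

To execute instruction $j$, of duration $T_j$, hold $\lambda=\Lambda_j$ for $\lceil T_j/\eta_j\rceil$ rounds. All of these choices depend only on $d$, $N$ and $\omega$.

A regular shift lies in $\mathcal C_k$ for all large $k$, and $\sum k^{-2}<\infty$. By the Borel–Cantelli lemma, under either schedule below, almost surely all but finitely many programs meet their guarantees.

**Part 1.** Execute $P_1,P_2,\dots$. This schedule is nondecreasing. Let $x_k$ be the model at the start of $P_k$, let $\Delta_k=\mathrm{PR}(x_k)-\mathrm{PR}^*$, and fix $x^*\in\Theta_{\rm PO}$. The point $(1-1/k)x_k+x^*/k$ is within $1/k$ of $x_k$. By convexity, for all large $k$,

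$$\Delta_{k+1}\le(1-1/k)\Delta_k+k^{-2},\qquad\text{that is,}\qquad k\Delta_{k+1}\le(k-1)\Delta_k+1/k.$$

Hence $\Delta_k=O(\log k/k)$. Every model deployed during $P_k$ is within $4/k$ of $x_k$. Since $\mathrm{PR}$ is uniformly continuous, $\mathrm{PR}(\theta_t)\to\mathrm{PR}^*$.

**Part 2.** Let $n_k$ be the number of rounds in $P_k'$. Execute $P_1',P_2',\dots$, and after $P_k'$ insert a waiting block of $I_k=k(n_1+\dots+n_{k+1})$ rounds with $\lambda=k^2I_k$.

By (11), the expected total movement in block $k$ is $O(k^{-2})$. This is summable, so the movement in block $k$ tends to zero almost surely. For large $k$, the block starts at a point with risk at most $\mathrm{PR}^*+k^{-2}$. The excess risk therefore tends to zero along the waiting rounds.

At any time between the ends of blocks $k$ and $k+1$, the fraction of past rounds outside waiting blocks is at most $(n_1+\dots+n_{k+1})/I_k=1/k$. Since $\mathrm{PR}$ is bounded, $\frac1T\sum_{t\le T}\mathrm{PR}(\theta_t)\to\mathrm{PR}^*$. ∎
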